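\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Scale-free drift estimator]{An efficient drift estimator for linear stochastic evolution equations with unknown fractional noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The drift parameter of a linear stochastic evolution equation with additive fractional noise is estimated from $N$ Fourier coordinates observed at $n\ge2$ instants of a fixed time window. The weighted minimum-contrast estimator of K\v r\'i\v z needs the Hurst index $H$ and the noise intensity of every coordinate. Here all of these are unknown. A joint estimator of the drift and of $H$ is shown to be asymptotically normal and efficient as $N\to\infty$, for bounded as well as growing $n$. If the eigenvalues grow like $k^\beta$ and $n$ is fixed, consistent estimation of the drift is possible if and only if $H\ge1-\frac1{4\beta}$ and $H\neq\frac12$. If $n/N^\beta\to\infty$, then for every $H\in(0,1)$ the estimator attains the variance known for the continuous-time maximum likelihood estimator with fully specified noise.
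\end{abstract}

\maketitle

\section{Introduction}

We consider the spectral approach to estimating the drift parameter $\alpha$ of a linear stochastic evolution equation driven by a fractional Brownian motion with Hurst index $H$. The $k$-th Fourier coordinate of the solution is a fractional Ornstein--Uhlenbeck process (fOU) with drift $\alpha\theta_k$ and noise intensity $\sigma_k$. The time window is fixed and the number $N$ of observed coordinates grows. The estimators closest to our problem are these:
\begin{itemize}
\item The maximum likelihood estimator (MLE), studied for continuous trajectories in \cite{HR} ($H=1/2$) and \cite{CLP} ($H\ge1/2$), and for discrete time and $H=1/2$ in \cite{PR,CDK}.
\item The weighted minimum-contrast estimator (weighted MCE) of K\v r\'i\v z \cite{K}, which is strongly consistent and asymptotically normal for all $H\in(0,1)$, in discrete and in continuous time.
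\item The pathwise least-squares estimator of \cite{KS}, which is strongly consistent for continuous trajectories and all $H\in(0,1)$.
\end{itemize}

All three take $H$ and the $\sigma_k$ as known. Continuous trajectories determine these quantities, but discrete observations do not. The question of estimating the drift together with $H$ is posed at the end of \cite{CLP}. In \cite{K} the need to know $H$ and $\sigma_k$ is identified as the main limitation of the weighted MCE, and simultaneous estimation is left open. Related joint estimation problems have been solved for finitely many parameters: for a real-valued fOU on a long time interval \cite{HH}, for the Hurst index and volatility of a heat equation \cite{AR}, and for the diffusivity and volatility of the heat equation with white noise \cite{HT}. Efficiency under infill asymptotics for parametric Gaussian fields whose spectrum decays at the same rate in all directions is treated in \cite{Cas}.

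In this paper the limitation is removed. We allow $H$ to be unknown and the $\sigma_k$ to be arbitrary unknown positive numbers, so that every new coordinate brings a new nuisance parameter. Theorem \ref{thm:main} gives an asymptotically normal and efficient estimator of $(\alpha,H)$. One formula covers all sampling frequencies, from two time instants to almost continuous observation. Theorem \ref{thm:rate} describes the speed of convergence. For dense sampling and $H\ge3/4$ it is faster than that of the continuous-time weighted MCE with known noise. Theorem \ref{thm:neg} identifies the cases in which no consistent estimator exists.

The construction combines two known ideas. The intensities are eliminated by invariance, as in \cite{Mor}, which leads to the angular Gaussian likelihood of \cite{Tyl}. We then average the parameter against the square root of this likelihood, a device from \cite{WH} (see also \cite{BPY,RAR}), and analyse the average along the lines of \cite{IH}. The main work lies in estimates for the affinity of angular Gaussian laws and for the covariance of a sampled fOU that are uniform in the number of instants and in the coordinate.

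We assume power growth of the eigenvalues and a known compact range for $(\alpha,H)$. Two remaining boundary questions are stated in Remarks \ref{rem:order} and \ref{rem:iff}.

Section \ref{sec:set} fixes the setting. Section \ref{sec:stat} contains the estimator and the main results, Section \ref{sec:non} treats non-stationary solutions, and Section \ref{sec:comp} compares the estimator with earlier ones. Technical proofs are given in the Appendix.

\section{Initial setting}\label{sec:set}

As in \cite{K}, consider the equation
\begin{equation}\label{eq:SEE}
dX(t)=\alpha AX(t)\,dt+\Phi\,dB^H(t),\qquad X(0)=X_0,
\end{equation}
in a separable Hilbert space, where $B^H$ is a two-sided cylindrical fractional Brownian motion. For an orthonormal basis $\{e_k\}$ let $Ae_k=-\theta_ke_k$ and $\Phi e_k=\sigma_ke_k$ with $\theta_k,\sigma_k>0$. The $\theta_k$ are known and
\[
\theta_k\asymp k^\beta\quad\text{for some }\beta>0,
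\]
where $\asymp$ means that the ratio stays between two positive constants. The coordinates of the solution are
\begin{equation}\label{eq:xz}
x_k(t)=z_k(t)+e^{-\alpha\theta_kt}\bigl(x_k(0)-z_k(0)\bigr).
\end{equation}
Here the $z_k$ are independent centered stationary Gaussian processes. They have spectral densities $c_H\sigma_k^2|\omega|^{1-2H}/(\alpha^2\theta_k^2+\omega^2)$ and variances $H\Gamma(2H)\sigma_k^2(\alpha\theta_k)^{-2H}$, see \cite{CKM,K}. Their correlation at lag $t$ is $\rho(\alpha\theta_k|t|,H)$, where
\begin{equation}\label{eq:rho}
\rho(y,H)=\frac{\sin\pi H}{\pi}\int_\R e^{iy\omega}\frac{|\omega|^{1-2H}}{1+\omega^2}\,d\omega .
\end{equation}
The stationary solution $\sum_kz_ke_k$ exists in an interpolation space if $\sigma_k$ grows at most polynomially \cite[Theorem 2.1]{K}. This does not restrict $\sigma_1,\dots,\sigma_N$.

The first $N$ coordinates are observed at the instants $t_j=t_0+jT/n$, $j=1,\dots,n$. The numbers $t_0\ge0$ and $T>0$ are fixed, while $n=n_N\ge2$ may depend on $N$. The parameter $\psi=(\alpha,H)$ lies in the interior of a known compact rectangle $\Psi\subset(0,\infty)\times(0,1)$. Put
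\[
u_k=\frac{\theta_kT}{n},\qquad K=\min\{N,n^{1/\beta}\},\qquad \Lambda=1+\ln\frac NK,\qquad p=4\beta(1-H).
\]
The letters $c,C$ denote positive constants that do not depend on $N$, $n$, $k$, the intensities, or the perturbation $v$ of $\psi$ used below. We call a coordinate \emph{slow} if $k\le K$; then $c/n\le u_k\le C$. We call it \emph{fast} if $K<k\le N$; then $n=K^\beta$ and $u_k\asymp(k/K)^\beta$.

\begin{Example}\label{ex:heat}
If $A$ is the Dirichlet Laplacian on a smooth bounded domain in $\R^d$, then \eqref{eq:SEE} is a stochastic heat equation with $\beta=2/d$ and $p=8(1-H)/d$. The $\sigma_k$ describe the unknown spatial covariance of the noise.
\end{Example}

\section{Estimation in stationary case}\label{sec:stat}

In this section the data are the vectors $Z_k=(z_k(t_1),\dots,z_k(t_n))^\top$, $k\le N$.

\subsection{Preliminaries}
Let $\|M\|$ be the Frobenius norm of a symmetric $n\times n$ matrix $M$, and let $M^\circ=M-n^{-1}(\tr M)I$. For positive definite $S,S'$ put
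\[
\|M\|_S=\|S^{-1/2}MS^{-1/2}\|,\qquad d(S,S')=\min_{t>0}\|tS'-S\|_S .
\]
Rescaling $S$ or $S'$ does not change $d$. For any nonzero matrix $F$ with $n$ columns,
\begin{equation}\label{eq:norms}
\frac{\|FMF^\top\|}{\lambda_{\max}(FSF^\top)}\le\|M\|_S\le\frac{\|M\|}{\lambda_{\min}(S)} .
\end{equation}
If $S^{-1/2}S'S^{-1/2}$ is a multiple of $I+M$ with $\tr M=0$, then minimizing $n(t-1)^2+t^2\|M\|^2$ gives
\begin{equation}\label{eq:d}
d(S,S')^2=\frac{n\|M\|^2}{n+\|M\|^2}.
\end{equation}

The direction $Z/|Z|$ of $Z\sim\mathcal N(0,S)$ has the density $\pi_S(z)=(\det S)^{-1/2}(z^\top S^{-1}z)^{-n/2}$ with respect to the uniform law on the sphere \cite{Tyl}. Hence
\begin{equation}\label{eq:LR}
\frac{\pi_{S'}}{\pi_S}\Bigl(\frac Z{|Z|}\Bigr)=(\det B)^{1/2}(\xi^\top B\xi)^{-n/2},\qquad B=S^{1/2}S'^{-1}S^{1/2},
\end{equation}
where $\xi$, the direction of $S^{-1/2}Z$, is uniform. The length and the direction of a standard normal vector are independent. So the Gaussian moment formulas give, for $\tr M=0$,
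\begin{equation}\label{eq:mom}
\E\,\xi^\top M\xi=0,\qquad \E(\xi^\top M\xi)^2=\frac{2\|M\|^2}{n(n+2)},\qquad \E(\xi^\top M\xi)^4\le\frac{60\|M\|^4}{n^4}.
\end{equation}

\begin{Proposition}\label{prop:aff}
Let $\mathcal A=\int\sqrt{\pi_S\pi_{S'}}$ and $d=d(S,S')$. There are absolute constants $c,C$ such that, for all $n\ge2$, we have $\mathcal A\le(1+d^2)^{-c}$, and $\mathcal A\ge e^{-Cd^2}$ if $d\le1/2$.
\end{Proposition}

\begin{proof}
Let $e^{y_1},\dots,e^{y_n}$ be the eigenvalues of $B$ and let $Y\sim\mathcal N(0,I)$. By \eqref{eq:LR},
$\mathcal A=(\det B)^{1/4}\,\E(Y^\top BY)^{-n/4}/\E|Y|^{-n/2}$.
Insert $a^{-n/4}=c_n\int_0^\infty t^{n/4-1}e^{-ta/2}dt$ in both expectations and put $t=e^x$. This gives a form of Carlson's integral for Dirichlet averages \cite{Car}:
\[
\mathcal A=\frac{\int_\R\prod_ih_i(x)^{-1/2}dx}{\int_\R\cosh(x/2)^{-n/2}dx},\qquad h_i(x)=\cosh\frac{x+y_i}2 .
\]
By H\"older's inequality with $n^2$ factors, the numerator is at most $\prod_{i,j}\bigl(\int(h_ih_j)^{-n/4}\bigr)^{1/n^2}$. Now $h_ih_j=\kappa^2+\sinh^2(\frac x2+\frac{y_i+y_j}4)$ with $\kappa=\cosh\frac{y_i-y_j}4$. Substituting $\kappa t$ for the hyperbolic sine,
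\[
\frac{\int(h_ih_j)^{-n/4}dx}{\int\cosh(x/2)^{-n/2}dx}
=\kappa^{1-n/2}\,\frac{\int(1+t^2)^{-n/4}(1+\kappa^2t^2)^{-1/2}dt}{\int(1+t^2)^{-n/4-1/2}dt}\le\kappa^{-n/6}.
\]
For $n\ge3$ the inequality holds because $\kappa\ge1$. For $n=2$ the Cauchy--Schwarz inequality bounds the ratio by $\kappa^{-1/2}$. Since $\ln\cosh(y/4)\ge c\ln(1+(e^y-1)^2)$ on $\R$, we obtain
\[
-\ln\mathcal A\ge\frac16\min_j\sum_i\ln\cosh\frac{y_j-y_i}4\ge c\min_j\ln\Bigl(1+\sum_i(e^{y_j-y_i}-1)^2\Bigr).
\]
The last sum equals $\|e^{y_j}S'-S\|_S^2\ge d^2$.

For the lower bound, rescale $S'$ so that $\|S'-S\|_S=d$. Passing to a statistic cannot decrease the affinity. So $\mathcal A$ is at least the Gaussian affinity $\prod_i\cosh(y_i/2)^{-1/2}\ge\exp(-\sum_iy_i^2/16)\ge e^{-Cd^2}$.
\end{proof}

\subsection{Discrete-time observations}
The weighted MCE puts the coordinates on a common scale through the weights $\theta_k^{2H}/\sigma_k^2$. These weights are now unavailable, so we let each coordinate supply its own scale. Let
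\[
R_k(\psi)=\bigl[\rho(\alpha u_k|j-l|,H)\bigr]_{j,l\le n}
\]
be the correlation matrix of $Z_k$. Up to an additive constant, minus twice the log-likelihood of the directions $Z_k/|Z_k|$ is the contrast
\[
\mathcal C_N(\psi')=\sum_{k=1}^N\Bigl\{\ln\det R_k(\psi')+n\ln\bigl(Z_k^\top R_k(\psi')^{-1}Z_k\bigr)\Bigr\}.
\]
Define the \emph{scale-free estimator}
\begin{equation}\label{eq:est}
\hat\psi_N=(\hat\alpha_N,\hat H_N)=\frac{\int_\Psi\psi'\,e^{-\mathcal C_N(\psi')/4}\,d\psi'}{\int_\Psi e^{-\mathcal C_N(\psi')/4}\,d\psi'} .
\end{equation}
It is unchanged when any $Z_k$ is rescaled, so its law does not depend on the intensities. With $\partial_v$ the derivative at $\psi$ in the direction $v=(v_1,v_2)$, define the symmetric matrix $\cI_N$ by
\begin{equation}\label{eq:info}
v^\top\cI_Nv=\frac{n}{2(n+2)}\,q(v),\qquad q(v)=\sum_{k=1}^N\bigl\|(R_k^{-1/2}\,\partial_vR_k\,R_k^{-1/2})^\circ\bigr\|^2 .
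\end{equation}
Let $J_N=\min_{v_1=1}v^\top\cI_Nv$. This equals $1/(\cI_N^{-1})_{11}$ when $\cI_N$ is invertible.

\begin{Theorem}\label{thm:main}
Assume one of the following conditions:
\begin{itemize}
\item[(A1)] $p\le1$ and $H\ne1/2$, with any sequence $n_N\ge2$;
\item[(A2)] $p>1$ and $n_N\to\infty$;
\item[(A3)] $p\le1$, $H=1/2$ and $n_N\ge N^\varepsilon$ for some $\varepsilon>0$.
\end{itemize}
Then $\cI_N^{-1}\to0$ and $\hat\psi_N$ is \textbf{asymptotically normal} in space:
\begin{equation}\label{eq:CLT}
\cI_N^{1/2}(\hat\psi_N-\psi)\longrightarrow\mathcal N(0,I),\qquad \sqrt{J_N}\,(\hat\alpha_N-\alpha)\longrightarrow U\sim\mathcal N(0,1)
\end{equation}
in distribution, with convergence of all moments. It is \textbf{strongly consistent} if $n_N\ge N^\varepsilon$ for some $\varepsilon>0$, or if $p<1$ and $H\neq1/2$.

Moreover, $\hat\alpha_N$ is \textbf{asymptotically efficient}. Let $\ell\ge0$ be continuous, even and nondecreasing on $[0,\infty)$. Then all estimators $\tilde\alpha_N$ based on $Z_1,\dots,Z_N$ satisfy
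\begin{equation}\label{eq:minimax}
\lim_{r\to\infty}\liminf_{N\to\infty}\ \sup_{|\cI_N^{1/2}(\psi'-\psi)|\le r}\ \sup_{\sigma\in(0,\infty)^N}\E_{\psi',\sigma}\,\ell\bigl(\sqrt{J_N}(\tilde\alpha_N-\alpha')\bigr)\ge\E\,\ell(U),
\end{equation}
and for bounded $\ell$ the estimator $\hat\alpha_N$ attains equality. The same holds for $\hat H_N$, with $1/(\cI_N^{-1})_{22}$ in place of $J_N$.
\end{Theorem}

Note that $n_N\ge N^\varepsilon$ covers all $H\in(0,1)$ and all $\beta>0$.

For the proof it is convenient to rescale $R_k$. With $x=\alpha u_k$, let
\[
f_k(\omega;\psi)=\frac{|\omega|^{1-2H}}{x^2+\omega^2}\times\begin{cases}1,&k\text{ slow},\\ \pi^{-1}x^{2H}\sin\pi H,&k\text{ fast},\end{cases}
\qquad S_k(\psi)=\Bigl[\int_\R e^{i(j-l)\omega}f_k\,d\omega\Bigr]_{j,l\le n}.
\]
Thus $S_k$ is a multiple of $R_k$, and $S_k=R_k$ for fast $k$. Put
\begin{gather*}
\Delta_k(v)=S_k(\psi)^{-1/2}S_k(\psi+v)S_k(\psi)^{-1/2}-I,\\
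d_k(v)=d\bigl(S_k(\psi),S_k(\psi+v)\bigr),\qquad D(v)=\sum_{k\le N}\ln(1+d_k(v)^2),
\end{gather*}
and let $\dot\Delta_k(v)$ be the linear part of $\Delta_k(v)$. Rescaling changes this linear part only by a multiple of $I$, so $q(v)=\sum_k\|\dot\Delta_k(v)^\circ\|^2$. The next proposition, proved in Appendix \ref{app:A}, contains all that is needed about the fOU.

\begin{Proposition}\label{prop:key}
Under (A1), (A2) or (A3) there are numbers $G=G_N\to\infty$ and norms $s=s_N$ on $\R^2$, with $s(v)\ge|v|$, such that for large $N$:
\begin{itemize}
\item[(i)] $D(v)\ge G\ln(1+s(v)^2)$ whenever $\psi+v\in\Psi$;
\item[(ii)] $Gs(v)^2\le q(v)\le G^Cs(v)^2$ for all $v$;
\item[(iii)] uniformly on $\mathcal U_N=\{v:s(v)^2\le G^{-1/2}\}$,
\[
\max_k\|\Delta_k(v)\|\le Cs(v),\qquad\sum_k\|\Delta_k(v)-\dot\Delta_k(v)\|^2=o(q(v)).
\]
\end{itemize}
If $n_N\ge N^\varepsilon$, or if $p<1$ and $H\ne1/2$, then $G\ge N^c$ for large $N$.
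\end{Proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By (ii), $\|\cI_N^{-1}\|\le C/G\to0$. Write $v=\cI_N^{-1/2}h$, so that $2|h|^2\le q(v)\le4|h|^2$. Let $\cL_N(h)$ be the likelihood ratio of the directions for $\psi+v$ against $\psi$, and set $\cL_N(h)=0$ if $\psi+v\notin\Psi$. Then
\[
\hat h_N:=\cI_N^{1/2}(\hat\psi_N-\psi)=\int h\sqrt{\cL_N(h)}\,dh\Big/\int\sqrt{\cL_N(h)}\,dh .
\]

\emph{Step 1: local expansion.} Let $v\in\mathcal U_N$. The matrix $I+\Delta_k$ is a multiple of $I+\tilde M_k$, where $\tilde M_k=\Delta_k^\circ/(1+n^{-1}\tr\Delta_k)$. Its inverse is a multiple of $I-M_k$, where $\tr M_k=0$ and $\|M_k-\tilde M_k\|\le C\|\tilde M_k\|^2$. By (iii) and \eqref{eq:d}, uniformly on $\mathcal U_N$,
\begin{equation}\label{eq:loc}
\max_k(\|M_k\|+d_k)\to0,\quad\sum_k\|M_k-\dot\Delta_k^\circ\|^2=o(q(v)),\quad\sum_kd_k^2=(1+o(1))q(v).
\end{equation}
Let $h=h_N$ be bounded. Then $v\in\mathcal U_N$ for large $N$, by (ii). Let $\xi_k$ be the direction of $S_k(\psi)^{-1/2}Z_k$ and $Q_k=\xi_k^\top M_k\xi_k$, so that $|Q_k|\le\|M_k\|$. By \eqref{eq:LR},
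\begin{align*}
\ln\cL_N(h)&=\sum_k\Bigl\{\frac12\ln\det(I-M_k)-\frac n2\ln(1-Q_k)\Bigr\}\\
&=\frac n2\sum_kQ_k-\frac{1+o(1)}4\sum_k\|M_k\|^2+\frac{1+o(1)}4\,n\sum_kQ_k^2 .
\end{align*}
By \eqref{eq:mom} and \eqref{eq:loc}, $n\sum_kQ_k^2$ has mean $2q(v)/(n+2)+o(1)$ and variance at most $C\sum_k\|M_k\|^4\to0$. Define the random vector $\zeta_N$ by $h^\top\zeta_N=\frac n2\sum_k\xi_k^\top\dot\Delta_k(v)^\circ\xi_k$. It is centered with covariance $I$. Since $\max_k\|\dot\Delta_k(v)\|\le Cs(v)\to0$, the fourth moments in \eqref{eq:mom} verify Lyapunov's condition. Also $\frac n2\sum_kQ_k-h^\top\zeta_N\to0$ in $L_2$. Therefore
\begin{equation}\label{eq:LAN}
\ln\cL_N(h)=h^\top\zeta_N-\tfrac12|h|^2+o_P(1),\qquad\zeta_N\to\mathcal N(0,I)\text{ in distribution}.
\end{equation}

\emph{Step 2: distant parameters.} By Proposition \ref{prop:aff}, $\E\sqrt{\cL_N(h)}\le e^{-cD(v)}$. On $\mathcal U_N$ we have $D(v)\ge|h|^2$ for large $N$, by \eqref{eq:loc}. Outside $\mathcal U_N$, (ii) and (i) give
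\[
\ln(1+|h|^2)\le\ln(1+s(v)^2)+C\ln G\le C\sqrt G\,\ln G\,\ln(1+s(v)^2)\le\frac{C\ln G}{\sqrt G}D(v).
\]
Hence, for every $r$ and all sufficiently large $N$,
\begin{equation}\label{eq:tail}
\E\sqrt{\cL_N(h)}\le C_r(1+|h|)^{-r},\qquad h\in\R^2 .
\end{equation}

\emph{Step 3: asymptotic normality.} Put $Y_N(h)=\exp(\frac12h^\top\zeta_N-\frac14|h|^2)$ and fix $m>0$. The variables $\sqrt{\cL_N(h)}$ are bounded in $L_2$. So \eqref{eq:LAN} gives, for every $h$,
\[
\E\bigl[\,|\sqrt{\cL_N(h)}-Y_N(h)|\,;\ |\zeta_N|\le m\bigr]\to0 .
\]
Dominated convergence, justified by \eqref{eq:tail}, and tightness of $\zeta_N$ yield $\int(1+|h|)|\sqrt{\cL_N}-Y_N|\,dh\to0$ in probability. Since $\int Y_N\ge4\pi$ and $\int hY_N=\zeta_N\int Y_N$,
\begin{equation}\label{eq:lin}
\hat h_N=\zeta_N+o_P(1).
\end{equation}
This proves \eqref{eq:CLT}, because $\sqrt{J_N}(\hat\alpha_N-\alpha)=b_N^\top\hat h_N$ for a nonrandom unit vector $b_N$.

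\emph{Step 4: moments and strong consistency.} For $|h|\le1$, Proposition \ref{prop:aff} and \eqref{eq:loc} give $\E(\sqrt{\cL_N(h)}-1)^2\le C|h|^2$. Integrate over the disc $|h|\le\epsilon\le1$ and apply Markov's inequality to get $P(\int\sqrt{\cL_N}<\pi\epsilon^2/2)\le C\epsilon$. Moreover
\[
|\hat h_N|\le t+\int_{|h|>t}|h|\sqrt{\cL_N}\Big/\int\sqrt{\cL_N}.
\]
Thus \eqref{eq:tail} gives $P(|\hat h_N|>2t)\le C\epsilon+C_r\epsilon^{-2}t^{2-r}$ for $t\ge1$ and $r>3$. Take $\epsilon=t^{(2-r)/3}$. As $r$ is arbitrary, every moment of $\hat h_N$ is eventually bounded, and so all moments converge. If $G\ge N^c$, the Borel--Cantelli lemma gives strong consistency.

\emph{Step 5: efficiency.} Rotating $h$, we may assume that $b_N=b$ is constant. We use the H\'ajek--Le Cam theorem \cite[Theorem 3.11.5]{VW}: under \eqref{eq:LAN}, any statistics $T_N$ satisfy
\[
\sup_{F\text{ finite}}\ \liminf_N\ \max_{h\in F}\ \E_h\,\ell(T_N-b^\top h)\ge\E\,\ell(U).
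\]
Independent randomization leaves \eqref{eq:LAN} intact, so this applies to all randomized functions of the directions.

By monotone convergence it suffices to treat bounded $\ell$. Draw the $\ln\sigma_k$ independently and uniformly from $[-m_N,m_N]$. The data consist of the directions and of the numbers $\ln\sigma_k+\ln|Z_k/\sigma_k|$, and the vectors $Z_k/\sigma_k$ are independent of $\sigma$. Replacing these numbers by $\ln\sigma_k$ changes the law of the data by at most $\sum_k\E_{\psi'}\bigl|\ln|Z_k/\sigma_k|\bigr|/m_N$ in total variation. Choose $m_N$ so that this is below $1/N$ for all $\psi'\in\Psi$. After the replacement, $\tilde\alpha_N$ is a randomized function of the directions. The supremum over $\sigma$ dominates the average, so \eqref{eq:minimax} follows.

Finally, \eqref{eq:LAN}, \eqref{eq:lin} and Le Cam's third lemma show that $\hat h_N-h_N\to\mathcal N(0,I)$ under the parameters given by any bounded sequence $h_N$. This gives equality for $\hat\alpha_N$. For $\hat H_N$ only the vector $b_N$ changes.
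\end{proof}

\subsection{Speed of convergence}
By Theorem \ref{thm:main}, $\E(\hat\alpha_N-\alpha)^2\sim1/J_N$, and this is the optimal risk. To describe its size, put
\[
J_N^*=K^{1+\beta}\times\begin{cases}1&\text{if }p>1\text{ or }H=\frac12,\\ \Lambda&\text{if }p=1\text{ and }H\ne\frac12,\\ (N/K)^{1-p}\Lambda^{-2}&\text{if }p<1\text{ and }H\ne\frac12 .\end{cases}
\]
The factor $K^{1+\beta}$ comes from the slow coordinates. The second factor comes from the weak correlations, of order $u_k^{2H-2}$, that survive in the fast ones.

\begin{Theorem}\label{thm:rate}
Assume (A1), (A2) or (A3). Then $J_N\ge cJ_N^*$ for large $N$. We have $J_N\asymp J_N^*$ if $H<3/4$, or if $n_N$ is bounded, or if $n_N\ge cN^\beta$. If $n_N/N^\beta\to\infty$, then for every $H\in(0,1)$
\begin{equation}\label{eq:const}
J_N\sim\frac T{2\alpha}\sum_{k=1}^N\theta_k .
\end{equation}
\end{Theorem}

The proof is in Appendix \ref{app:A}.

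\begin{Remark}\label{rem:order}
For $H\ge3/4$ and $1\ll n_N\ll N^\beta$ we do not evaluate the exact order of $J_N$. The estimator is efficient there too, and its asymptotic variance is given by \eqref{eq:info}.
\end{Remark}

\subsection{Necessity of the conditions}

\begin{Theorem}\label{thm:neg}
Suppose that $n_N\not\to\infty$, and that $p>1$ or $H=1/2$. Then no estimator of the drift is consistent, even if $H$ is known and the $\sigma_k$ are known up to a common factor.
\end{Theorem}

\begin{proof}
Pass to a subsequence on which $n$ is constant. Let $\alpha'\ne\alpha$ and $\sigma_k'=(\alpha'/\alpha)^H\sigma_k$. The variances of $z_k$ under $(\alpha,\sigma)$ and $(\alpha',\sigma')$ agree. By \eqref{eq:F} below, both correlation matrices satisfy $\|R_k-I\|^2=O(k^{-p})$. For $H=1/2$ they satisfy $\|R_k-I\|^2=O(e^{-c\theta_k})$. So the squared Hellinger distances between the two nondegenerate Gaussian laws of $Z_k$ are summable. By Kakutani's theorem the two laws of $(Z_k)_{k\ge1}$ are equivalent. No statistics can then converge in probability to $\alpha$ under one law and to $\alpha'$ under the other.
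\end{proof}

\begin{Remark}\label{rem:iff}
Theorems \ref{thm:main} and \ref{thm:neg} leave out only the case $H=1/2$, $\beta\le1/2$, with $n_N\to\infty$ but not at a power rate. We do not claim efficiency there. Consistency is obtained by using only the first $\min\{N,n_N\}$ coordinates, since the proof of \eqref{eq:CLT} works along any sequence of pairs $(N,n)$ with $N\to\infty$. Thus \emph{the drift can be estimated consistently if and only if $n_N\to\infty$ or (A1) holds}.
\end{Remark}

\section{Estimation in non-stationary case}\label{sec:non}

Now let \eqref{eq:est} be computed from the values $x_k(t_j)$ of a solution with initial condition $X_0$. As in \cite{K}, the observations start after a positive time.

\begin{Theorem}\label{thm:non}
Assume (A1), (A2) or (A3), and let $t_1\ge\delta>0$ for all $N$. Let $X_0$ be independent of $B^H$ with
\begin{equation}\label{eq:init}
\sum_{k=1}^\infty e^{-2\alpha\theta_k\delta}\,\frac{\theta_k^{2H}}{\sigma_k^2}\,x_k(0)^2<\infty\quad\text{a.s.}
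\end{equation}
Then the convergence in distribution \eqref{eq:CLT} and the statement on strong consistency in Theorem \ref{thm:main} remain valid.
\end{Theorem}

The proof is in Appendix \ref{app:B}. Condition \eqref{eq:init} holds, for instance, if $\E x_k(0)^2/\sigma_k^2$ grows at most polynomially.

\begin{Example}
Consider the heat equation of Example \ref{ex:heat} with a fixed number $n\ge2$ of instants. The conductivity $\alpha$ can be estimated consistently exactly when
\[
H\ge1-\frac d8\quad\text{and}\quad H\ne\frac12 .
\]
The thresholds are $7/8$, $3/4$ and $5/8$ for $d=1,2,3$. The optimal speed is $N^{-1/2+4(1-H)/d}\ln N$ above the threshold and $(\ln N)^{-1/2}$ at it. By Theorem \ref{thm:non} these speeds are also attained from $X_0=0$. A comparable dimension effect for the variance and range of Mat\'ern fields was found in \cite{And}.
\end{Example}

\section{Comparison to other estimators}\label{sec:comp}

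\subsection{Weighted minimum-contrast estimator}
For fixed $n$ and known noise, the weighted MCE has speed $N^{-1/2}$ \cite[Theorem 3.1]{K}. Theorems \ref{thm:main}--\ref{thm:neg} show that no plug-in version can keep this speed uniformly over the unknown noise, and they give the best speed that remains.

With continuous trajectories and known noise, the weighted MCE has speed $N^{-(1+\beta)/2}$ for $H<3/4$. It loses a factor $\sqrt{\ln N}$ at $H=3/4$, and has the slower speed $N^{-(1+p)/2}$ for $H>3/4$ \cite[Theorem 3.2]{K}. The same orders appear for the least-squares estimator in \cite{KS}. The scale-free estimator has speed $N^{-(1+\beta)/2}$ for every $H$, from $n\asymp N^\beta$ instants and with the noise unknown. It is more expensive to compute, since it involves Toeplitz systems and a two-dimensional integral.

\subsection{Maximum likelihood estimator}
For continuous trajectories, known intensities and known $H\ge1/2$, the MLE has asymptotic variance $2\alpha/(T\sum_{k\le N}\theta_k)$ \cite[(3.14) and Corollary 3.2]{CLP}. By \eqref{eq:const}, this variance is attained from discrete data with unknown noise as soon as $n/N^\beta\to\infty$, and for $H<1/2$ as well.

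\subsection{Quadratic variation estimators}
For the heat equation with $d=1$, white noise and one unknown volatility, observed at $N$ points in space and $n$ instants, the optimal speed is $\min\{N^3,n^{3/2}\}^{-1/2}$ \cite{HT}. For spectral observations, Theorem \ref{thm:rate} gives the same expression for every $H<3/4$, with $H$ and all the intensities unknown.

\appendix

\section{Proofs from Section \ref{sec:stat}}\label{app:A}

We write $(\alpha',H')=\psi+v$, $u=u_k$, $x=\alpha u$ and $f=f_k(\cdot\,;\psi)$. Comparison with an integral gives
\begin{equation}\label{eq:alias}
\sum_{j\ne0}\frac{|\lambda+2\pi j|^{1-2H}}{y^2+(\lambda+2\pi j)^2}\asymp(1+y)^{-2H},\qquad y>0,\ |\lambda|\le\pi .
\end{equation}
So the $2\pi$-periodization of $f$ is bounded below, and $S_k\ge cI$ for all $k\le N$. By \eqref{eq:d}, $d_k(tv)^2/t^2\to\|\dot\Delta_k(v)^\circ\|^2$ as $t\to0$. Lower bounds for $d_k$ and $D$ therefore yield lower bounds for $\dot\Delta_k^\circ$ and $q$. We call this step \emph{linearization}.

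\begin{Lemma}\label{lem:up}
Let $|v|$ be sufficiently small. For slow $k$,
\[
\|\Delta_k(v)\|^2\le Cn(uv_1^2+v_2^2),\qquad\|\Delta_k(v)-\dot\Delta_k(v)\|^2\le C|v|^2n(uv_1^2+v_2^2).
\]
For fast $k$, $\|\Delta_k(v)\|^2\le Cn|v|^2$.
\end{Lemma}

\begin{proof}
Let $\mathcal P$ be the span of $e^{ij\omega}$, $1\le j\le n$, in $L_2(f\,d\omega)$. The functions $\varphi_j=\sum_l(S_k^{-1/2})_{jl}e^{il\omega}$ form an orthonormal basis of $\mathcal P$. Put $d\nu=\sum_j|\varphi_j|^2f\,d\omega$. This measure does not depend on the choice of orthonormal basis, and $S_k\ge cI$ gives
\begin{equation}\label{eq:nu}
d\nu\le Cnf\,d\omega .
\end{equation}
For a real even function $a$ let $[a]$ be the matrix with entries $\int a\varphi_j\bar\varphi_lf\,d\omega$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\|[a]\|^2\le\int a^2d\nu .
\end{equation}
Note that $\Delta_k(v)=[f_k(\cdot\,;\psi+v)/f-1]$. Fix a small $\eta>0$ and put $W(\omega)=\max\{|\omega|,|\omega|^{-1}\}^{\eta/2}$.

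For fast $k$ we have $|f_k(\omega;\psi+v)/f-1|\le C|v|W(\omega/x)$ and $\int W(\omega/x)^2f\,d\omega\le C$. The claim follows from \eqref{eq:nu} and \eqref{eq:bessel}.

Let $k$ be slow. Put $m=n-1$ and $\chi(\omega)=|e^{i\omega}-e^{-x}|^2$, so that $\chi\asymp x^2+\omega^2$ on $[-\pi,\pi]$. By \eqref{eq:alias} the periodization $g$ of $\chi f$ satisfies
\begin{equation}\label{eq:g}
c|\lambda|^{1-2H}\le g(\lambda)\le C(|\lambda|^{1-2H}+x^2),\qquad|\lambda|\le\pi .
\end{equation}
The functions $(e^{i\omega}-e^{-x})P(\omega)$, where $P$ has frequencies $1,\dots,m$, form a subspace of codimension one in $\mathcal P$. Hence $\nu=\nu_0+\nu_1$, where $\nu_0$ is a probability measure and
\[
d\nu_1=\mathcal K\chi f\,d\omega,\qquad\mathcal K(\lambda)=\sup_P|P(\lambda)|^2\Big/\int_{-\pi}^\pi|P|^2g .
\]
Let $\mathcal F_m(t)\le Cm/(1+m^2t^2)$ be the Fej\'er kernel on $[-\pi,\pi]$ with integral one. We use the classical bounds for Christoffel functions (cf.\ \cite{GS})
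\begin{equation}\label{eq:fejer}
\frac m{2\pi\,\mathcal F_m*g}\le\mathcal K\le\frac m{2\pi}\,\mathcal F_m*\frac1g .
\end{equation}
For the first, take for $P$ the Dirichlet kernel centered at $\lambda$. For the second, apply the Cauchy--Schwarz inequality to the formula that reproduces $P(\lambda)$ by this kernel.

For $|\gamma|<1$ we have $(\mathcal F_m*|\cdot|^\gamma)(\lambda)\le C(|\lambda|+1/m)^\gamma$. Hence $\mathcal K(\lambda)\le Cn(|\lambda|+1/n)^{2H-1}$, and
\begin{equation}\label{eq:nu1}
d\nu_1\le Cn\min\{1,n|\omega|\}^{1-2H}d\omega\quad\text{on }[-\pi,\pi].
\end{equation}
From now on let $a(\omega)=2x^2/(x^2+\omega^2)\le2$. We claim that
\begin{equation}\label{eq:int}
\int a\,d\nu\le Cnu,\qquad\int W^2d\nu\le Cn .
\end{equation}
On $|\omega|>\pi$ both bounds follow from \eqref{eq:nu}. On $[-\pi,\pi]$ they follow for $\nu_1$ from \eqref{eq:nu1} and $nu\ge c$. Also $\int a\,d\nu_0\le2$. For $n^{-1/\eta}\le|\omega|\le\pi$ we have $W^2\le Cn$. For $|\omega|<n^{-1/\eta}$, \eqref{eq:nu} and $x\ge c/n$ give $W^2d\nu_0\le Cn^3|\omega|^{1-2H-\eta}d\omega$, whose integral is at most $Cn$ if $\eta\le(2-2H)/3$. This proves \eqref{eq:int}.

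Finally,
\[
\frac{f_k(\omega;\psi+v)}{f(\omega)}=\Bigl(1-\frac{v_1}\alpha a+O(v_1^2a)\Bigr)\Bigl(1-2v_2\ln|\omega|+O(v_2^2W)\Bigr).
\]
This ratio differs from $1$ by at most $C(|v_1|a+|v_2|W)$. It differs from its first-order expansion by at most $C|v|(|v_1|a+|v_2|W)$. Now apply \eqref{eq:bessel} and \eqref{eq:int}.
\end{proof}

For the lower bounds we use the variance of a second difference,
\[
V(y,H)=6-8\rho(y,H)+2\rho(2y,H)=\frac{16\sin\pi H}\pi\,y^{2H}\int_\R\sin^4\frac\omega2\;\frac{|\omega|^{1-2H}}{y^2+\omega^2}\,d\omega .
\]
Put $\phi(y,H)=\ln\bigl(V(2y,H)/V(y,H)\bigr)$ if $n\ge5$, and $\phi=\rho$ if $n\le4$.

\begin{Lemma}\label{lem:low}
Let $\psi+v\in\Psi$.
\begin{itemize}
\item[(a)] There is a constant $u_0>0$ such that $d_k(v)^2\ge cn(uv_1^2+v_2^2)$ if $5/n\le u\le u_0$.
\item[(b)] For fast $k$, $d_k(v)^2\ge cn\bigl(\phi(\alpha'u,H')-\phi(\alpha u,H)\bigr)^2$.
\end{itemize}
\end{Lemma}

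\begin{proof}
Let $m\ge1$ be an integer with $2m<n$. Let $F$ map a vector to the second differences of its entries with indices $1,1+m,1+2m,\dots$. There are at least $n/(3m)$ of them. Put $y=m\alpha u$. By \eqref{eq:alias}, the Toeplitz matrix $FR_k(\psi)F^\top$ has a symbol comparable to a multiple of
\[
\sin^4\frac\lambda2\,\Bigl(\frac{|\lambda|^{1-2H}}{y^2+\lambda^2}+(1+y)^{-2H}\Bigr).
\]
Both the supremum and the integral of this function are of order $(1+y)^{-2H}$. Hence $\lambda_{\max}(FR_kF^\top)\le CV(y,H)$. Keeping only the diagonal entries in \eqref{eq:norms}, we get
\[
\|tR_k(\psi+v)-R_k(\psi)\|_{R_k(\psi)}^2\ge c\,\frac nm\,(te^{\gamma_m}-1)^2,\qquad\gamma_m=\ln\frac{V(m\alpha'u,H')}{V(m\alpha u,H)} .
\]
Combine this with the case $m=1$ and use $|e^z-1|\ge c\min\{1,|z|\}$. This eliminates $t$:
\begin{equation}\label{eq:dlow}
d_k(v)^2\ge c\,\frac nm\min\{1,(\gamma_m-\gamma_1)^2\}.
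\end{equation}
Taking $m=2$ proves (b) for $n\ge5$, because $\phi$ is bounded for $y\ge c$. For $n\le4$ we have $R_k\le4I$, and (b) follows by keeping the entries $(1,1)$ and $(1,2)$ of $tR_k(\psi+v)-R_k(\psi)$.

For (a), write $\ln V(y,H)=2H\ln y+V_0(H)+V_1(y,H)$ with $V_1(0,H)=0$. The integral formula for $V$ shows that $\partial_yV_1<0$ for $y>0$, and that $|y\partial_yV_1|+|\partial_HV_1|\le Cy^2$ for bounded $y$. Consequently
\[
\gamma_2-\gamma_1=2v_2\ln2+O(u^2|v|).
\]
Now take $m=\lceil1/u\rceil$, so that $mu\in[1,2]$ and $2m<n$. For small $u$ the same properties of $V_1$ give
\[
|\gamma_m-\gamma_1|\ge c|v_1|-C|v_2|\ln(1/u).
\]
Since $v$ is bounded, \eqref{eq:dlow} yields
\[
\sqrt n|v_2|\le Cd_k+Cu^{3/2}\sqrt{nu}\,|v_1|,\qquad\sqrt{nu}\,|v_1|\le Cd_k+C\sqrt u\ln(1/u)\sqrt n|v_2| .
\]
Add these inequalities and take $u_0$ small.
\end{proof}

Apply (a) to $k\in[\epsilon K/2,\epsilon K]$ with a small fixed $\epsilon$. If $K$ exceeds a constant, we obtain
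\begin{equation}\label{eq:Dslow}
D(v)\ge cK\ln(1+K^\beta v_1^2+nv_2^2).
\end{equation}

For the fast coordinates we need the expansion of $\rho$ from \cite{CKM} in a form that can be differentiated. Write \eqref{eq:rho} as an integral over $(0,\infty)$ and rotate the path to the ray through $\zeta=e^{i\pi/4}$. This gives
\begin{equation}\label{eq:F}
\rho(y,H)=y^{2H-2}\Theta(y^{-2},H),\quad\Theta(z,H)=\frac{2\sin\pi H}\pi\operatorname{Re}\Bigl(\zeta^{2-2H}\!\int_0^\infty\frac{e^{i\zeta t}t^{1-2H}}{1+izt^2}dt\Bigr).
\end{equation}
The function $\Theta$ is smooth on $[0,\infty)\times(0,1)$, and $\Theta(0,H)=1/\Gamma(2H-1)$. Also $\rho(y,1/2)=e^{-y}$.

Let $b(H)=\Theta(0,H)$ if $n\le4$, and $b(H)=\frac13(4-2^{2H-2})(1-2^{2H-2})\Theta(0,H)$ if $n\ge5$. The only zero of $b$ in $(0,1)$ is a simple one at $1/2$. By \eqref{eq:F}, the function
\[
y^{2-2H}\bigl(\phi(y,H)-\phi(y,\tfrac12)\bigr)-b(H)
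\]
is $O(y^{-c})$, and it remains so after any fixed number of applications of $y\partial_y$ and $\partial_H$. It vanishes at $H=1/2$, so it can be divided by $b$. Thus, for $y\ge c$ and locally uniformly in $H$,
\begin{equation}\label{eq:phi}
\phi(y,H)=\phi(y,\tfrac12)+b(H)y^{2H-2}(1+r(y,H)),\qquad|r|+|y\partial_yr|+|\partial_Hr|\le Cy^{-c}.
\end{equation}
Here $\phi(y,1/2)$ and its derivative are $O(e^{-cy})$.

For $N>K$ define
\[
(\cE,\,w(v))=\begin{cases}(K,\ |v|),&p>1,\\(K\Lambda,\ |v_1|+\Lambda|v_2|),&p=1,\\(K(N/K)^{1-p},\ |v_1|/\Lambda+|v_2|),&p<1 .\end{cases}
\]
Then $\cE\asymp K+\sum_{k\text{ fast}}u_k^{4H-4}$, and $\cE\to\infty$ under each of (A1)--(A3).

\begin{Lemma}\label{lem:fast}
Assume (A1) or (A2), and let $N>K$ be large. Then $D(v)\ge c\,\cE\min\{1,nw(v)^2\}$ whenever $\psi+v\in\Psi$.
\end{Lemma}

\begin{proof}
If (A2) holds, or if $N/K$ is below any given constant, this follows from \eqref{eq:Dslow}. So assume (A1) and let $N/K$ be large. Consider two windows of fast indices:
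\[
\begin{array}{lll}
\mathcal W_1=[K(N/K)^{3/4},N],&\mathcal W_2=[K(N/K)^{1/4},K(N/K)^{1/2}]&\text{if }p=1,\\[2pt]
\mathcal W_1=[N/2,N],&\mathcal W_2=[\epsilon N/2,\epsilon N]&\text{if }p<1 .
\end{array}
\]
For $k\in\mathcal W_1$ and $l\in\mathcal W_2$ we have $\ln(u_k/u_l)\ge c\Lambda$ if $p=1$. If $p<1$, we fix $\epsilon$ so small that $\ln(u_k/u_l)\ge1$. On each window $\sum u_k^{4H-4}\asymp\cE$, and $u_k^{-c}=o(1/\Lambda)$ uniformly as $N/K\to\infty$. Note also that $\min\{1,w(v)\}\ge c|v|/\Lambda$.

Let $\varrho_k$ be the ratio of the values of the second term in \eqref{eq:phi} at $(\alpha'u_k,H')$ and at $(\alpha u_k,H)$. We claim that
\begin{equation}\label{eq:ratio}
|\varrho_k-1|\ge c\min\{1,w(v)\}\quad\text{throughout one of the windows.}
\end{equation}
If $b(H')/b(H)\le0$, then $\varrho_k\le0$ and the claim is clear. Otherwise
\[
\ln\varrho_k=\tau_k+O(|v|u_k^{-c}),\qquad\tau_k=\tau+2v_2\ln u_k,\qquad\tau=\ln\frac{b(H')\alpha'^{\,2H'-2}}{b(H)\alpha^{2H-2}} .
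\]
We have $|v_1|\le C(|\tau|+|v_2|)$. Indeed, if $|v_2|$ is below a small constant, then $\tau=(2H-2)\ln(\alpha'/\alpha)+O(|v_2|)$, and otherwise the bound is trivial. Moreover
\[
2|v_2|\ln(u_k/u_l)\le|\tau_k|+|\tau_l|,\qquad|\tau|\le|\tau_k|+C\Lambda|v_2| .
\]
These three bounds give $|\tau_k|+|\tau_l|\ge cw(v)$ for every pair $k\in\mathcal W_1$, $l\in\mathcal W_2$. Hence $|\tau_k|\ge cw(v)/2$ throughout one window. The error $O(|v|u_k^{-c})$ is $o(w(v))$, so \eqref{eq:ratio} follows.

The first term in \eqref{eq:phi} changes by $O(|v_1|e^{-cu_k})$, which is negligible against $u_k^{2H-2}\min\{1,w(v)\}$. On the window from \eqref{eq:ratio}, Lemma \ref{lem:low}(b) therefore gives $d_k^2\ge cnu_k^{4H-4}\min\{1,w^2\}$. As $u_k\ge1$ there, $\ln(1+d_k^2)\ge cu_k^{4H-4}\min\{1,nw^2\}$. Sum over the window.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
The lower bound in (ii) follows from (i) by linearization. The first bound in (iii) follows from Lemma \ref{lem:up} for each choice of $s$ below. The final assertion is immediate from the choices of $G$.

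\emph{Case 1: $K=N$.} Take $s(v)^2=N^\beta v_1^2+nv_2^2$ and $G=cN$. Then (i) is \eqref{eq:Dslow}. Lemma \ref{lem:up} gives $q(v)\le CNs(v)^2$ and $\sum_k\|\Delta_k-\dot\Delta_k\|^2\le C|v|^2Ns(v)^2=o(q(v))$ on $\mathcal U_N$.

In the remaining cases $N>K$, so $n=K^\beta$. Take
\[
s(v)=\sqrt n\,(|v_1|+L|v_2|),\qquad L=\begin{cases}\ln(eN),&p\le1,\\ \ln(en),&p>1 .\end{cases}
\]
For fast $k$, the off-diagonal entries of $S_k(\psi+tv)$ are $\rho_y(t):=\rho((\alpha+tv_1)y,H+tv_2)$, where $y=ju_k$ and $1\le j<n$. Each occurs at most $2n$ times, and the diagonal is constant. By \eqref{eq:F}, for $t\in[0,1]$ and $i=1,2$,
\begin{equation}\label{eq:entry}
|\rho_y^{(i)}(t)|\le Cy^{2H-2+2|v_2|}\bigl(|v_1|+|v_2|\ln(e+y)\bigr)^i .
\end{equation}

\emph{Case 2: $N>K$, under (A1) or (A2).} Take $G=\cE^{3/4}$. We have $L\le C\ln\cE$ if $p\ne1$, and $L\le C\Lambda\ln\cE$ if $p=1$. Also $\Lambda\le L$ if $p\le1$. Hence $s(v)\le C\sqrt n\,w(v)\ln\cE$, and $s(v)\le\cE^C$ for $\psi+v\in\Psi$. It follows that
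\[
\ln(1+s(v)^2)\le C\ln\cE\,\min\{1,s(v)^2\}\le C\ln^3\cE\,\min\{1,nw(v)^2\},
\]
and Lemma \ref{lem:fast} gives (i).

Let $v\in\mathcal U_N$. Summing the squares of \eqref{eq:entry} over all entries and all fast $k$ gives at most $Cn^2\cE(|v_1|+L|v_2|)^{2i}$. For $p\le1$ this holds because $\ln(e+y)\le CL$ and $|v_2|L\le1$. For $p>1$ it holds because $\ln(e+y)\le C(L+\ln(k/K))$ and, for small $v_2$,
\[
\sum_{k>K}(k/K)^{-p+4\beta|v_2|}\ln^4(ek/K)\le CK .
\]
Use \eqref{eq:norms} and $S_k\ge cI$, and add the slow coordinates by Lemma \ref{lem:up}. We obtain
\[
q(v)\le Cn\cE s(v)^2,\qquad\sum_k\|\Delta_k-\dot\Delta_k\|^2\le C\cE s(v)^4\le C\cE G^{-3/2}q(v).
\]
The first inequality extends to all $v$ by homogeneity. Since $n\le\cE^\beta$ and $\cE G^{-3/2}=\cE^{-1/8}$, this proves (ii) and (iii).

\emph{Case 3: $N>K$, under (A3).} Take $G=K^{3/4}$. Now $N\le K^C$ and $L\le C\ln K$. So \eqref{eq:Dslow} gives (i) and $q(v)\ge cnK|v|^2$. Lemma \ref{lem:up} gives $q(v)\le CNs(v)^2$, which proves (ii).

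By \eqref{eq:phi},
\[
\partial_v\phi(\alpha u_k,H)=v_2\,b'(\tfrac12)(\alpha u_k)^{-1}(1+r)+O(|v_1|e^{-cu_k}),
\]
and $|r|\le1/2$ for all but $O(K)$ fast indices. Linearizing Lemma \ref{lem:low}(b) and summing, we get $n\cE v_2^2\le Cq(v)+CnK|v|^2\le Cq(v)$.

At $H=1/2$ the second derivative of $\rho(\alpha y,H)$ in $\alpha$ is $y^2e^{-\alpha y}$. By \eqref{eq:F}, a shift of $H$ by $tv_2$ changes it by $O(|v_2|L/y)$. So on $\mathcal U_N$ the bound \eqref{eq:entry} improves to $|\rho_y''(t)|\le C(v_1^2e^{-cy}+|v||v_2|L^2/y)$. Summing as before,
\[
\sum_k\|\Delta_k-\dot\Delta_k\|^2\le C|v|^2\bigl(nK|v|^2+L^4n\cE v_2^2\bigr)\le C|v|^2L^4q(v).
\]
This is $o(q(v))$, because $|v|^2\le1/n$ and $L\le C\ln n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
We have $J_N=\frac n{2(n+2)}\min_{v_1=1}q(v)$. Linearizing \eqref{eq:Dslow} and Lemma \ref{lem:fast} gives $J_N\ge cJ_N^*$.

\emph{Upper bounds.} If $n\ge cN^\beta$, then $N\le CK$ and Lemma \ref{lem:up} gives $q(1,0)\le CK^{1+\beta}$. This also covers $N=K$. Now let $N>K$, with $H<3/4$ or $n$ bounded. Then $\sum_{j<n}j^{4H-4}\ln^2(ej)\le C$. For bounded $v$ the slow coordinates contribute at most $CnK$ to $q(v)$. Summing the entries of $\partial_vR_k$ for the fast ones gives $q(1,0)\le Cn\cE$, and $q(1,0)\le CnK$ if $H=1/2$.

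Only the case $p<1$, $H\ne1/2$ remains. Take $v=(1,\frac{1-H}{\alpha\beta\Lambda})$. For $y=ju_k$ we have $\ln(\alpha y)=\beta\Lambda-\beta\ln(N/k)+\ln j+O(1)$. So \eqref{eq:F} gives
\begin{align*}
|\partial_v\rho(\alpha y,H)|&\le Cy^{2H-2}\Bigl(\Bigl|\frac{2H-2}\alpha+2v_2\ln(\alpha y)\Bigr|+|v_2|+y^{-2}\Bigr)\\
&\le Cy^{2H-2}\Bigl(\frac{\ln(ejN/k)}\Lambda+u_k^{-2}\Bigr).
\end{align*}
Since $p<1$, we have $\sum_{k\text{ fast}}u_k^{4H-4}\ln^2(eN/k)\le C\cE$ and $K+\sum_{k\text{ fast}}u_k^{4H-8}\le C\cE/\Lambda^2$. Thus $q(v)\le Cn\cE/\Lambda^2=CJ_N^*$.

\emph{The constant.} Let $n/N^\beta\to\infty$. Then all coordinates are slow and $\max_ku_k\to0$. We use the notation from the proof of Lemma \ref{lem:up}, in which $\dot\Delta_k(1,0)=-[a]/\alpha$. Any fixed coordinate contributes $O(1)$ to $q(1,0)$, and $nx/\alpha^2=T\theta_k/\alpha$. So it suffices to prove that, as $x\to0$ and $nx\to\infty$,
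\begin{equation}\label{eq:goal}
\|[a]\|^2\sim nx,\qquad\min_{\mu,v_2}\|\dot\Delta_k(1,v_2)+\mu I\|^2\ge\alpha^{-2}\|[a]\|^2-o(nx).
\end{equation}

Fix $y\ne0$. For $|\lambda|\asymp x$, both $g(\lambda)$ and $\chi f(\lambda)$ equal $(1+o(1))|\lambda|^{1-2H}$. By \eqref{eq:g}, for any fixed $\epsilon>0$ the shifts $|t|>\epsilon x$ contribute $O(x^{\pm(1-2H)}/(nx))$ to $(\mathcal F_m*g^{\pm1})(xy)$. So \eqref{eq:fejer} shows that the density of $\nu_1$ at $xy$ is $(1+o(1))\,n/(2\pi)$.

Put $\tilde a=2x^2/\chi$. Then $a\le C\tilde a\le C$, and $\tilde a(xy)\to a(xy)=2/(1+y^2)$. The bound on $\mathcal K$ gives
\[
\int_{|\omega|>\pi}\tilde a^2d\nu_1\le Cnx^4\int_{-\pi}^\pi\frac{(|\lambda|+1/n)^{2H-1}}{x^2+\lambda^2}\,d\lambda\le Cnx^{2+2H},
\]
and $\nu_0$ contributes $O(1)$. On $[-\pi,\pi]$ substitute $\omega=xy$ and use dominated convergence, justified by \eqref{eq:nu1}. This yields
\[
\int a^2d\nu\sim\frac{nx}{2\pi}\int_\R\frac{4\,dy}{(1+y^2)^2}=nx,\qquad\int(a-\tilde a)^2d\nu=o(nx).
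\]
Multiplication by $\tilde a$ maps the span of $\chi e^{ij\omega}$, $2\le j\le n-1$, into $\mathcal P$. This span has codimension two in $\mathcal P$. Hence the defect in Bessel's inequality \eqref{eq:bessel} for $\tilde a$ is at most $2\sup\tilde a^2$. So $\|[\tilde a]\|^2\sim nx$, and the first part of \eqref{eq:goal} follows from \eqref{eq:bessel} applied to $a-\tilde a$.

The minimum in \eqref{eq:goal} is at most $Cnx$. At the minimizer, the linearization of Lemma \ref{lem:low}(a) gives $|v_2|\le C\sqrt x$. Lemma \ref{lem:up} and the triangle inequality then give $|\mu|\le C\sqrt x$. Write $\mu-2v_2\ln|\omega|=a_1+a_2$, where $a_1$ is the restriction to $x\le|\omega|\le1/x$. Then $\dot\Delta_k(1,v_2)+\mu I=-[a]/\alpha+[a_1]+[a_2]$. Since $[a]\ge0$, \eqref{eq:int} gives
\[
|\tr([a][a_1])|\le\sup|a_1|\int a\,d\nu\le C\sqrt x\ln(1/x)\,nx,\qquad\|[a_2]\|^2\le Cx^{1+\eta/2}\int W^2d\nu=o(nx).
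\]
So the cross term is $o(nx)$, which proves the second part of \eqref{eq:goal}.
\end{proof}

\section{Proofs from Section \ref{sec:non}}\label{app:B}

\begin{proof}[Proof of Theorem \ref{thm:non}]
We use two classical results \cite{IR}.
\begin{itemize}
\item Feldman--H\'ajek theorem. Let $(z_i)$ be a centered Gaussian family with closed span $\mathcal H$. A Gaussian family $(x_i)$ has an equivalent law if $z_i\mapsto\E x_i$ extends to a bounded linear functional on $\mathcal H$ and $\operatorname{cov}(x_i,x_j)=\langle Qz_i,z_j\rangle$, with $Q$ injective and $Q-I$ Hilbert--Schmidt.
\item Krein's theorem. If a stationary process $z$ has a spectral density $f$ with $\int(1+\omega^2)^{-1}\ln f\,d\omega>-\infty$, then $z(0)$ is not in the closed span of $\{z(t):t\ge\delta\}$ for any $\delta>0$.
\end{itemize}

Condition on $X_0$. Let $\mu_k=\alpha\theta_k$ and let $\mathcal H_k$ be the closed span of $\{z_k(t):t\ge\delta\}$. For $t\ge\delta$,
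\[
e^{-\mu_kt}=e^{-\mu_k\delta}\int_\R e^{i\omega(t-\delta)}\frac{\mu_k}{\pi(\mu_k^2+\omega^2)}\,d\omega .
\]
Apply the Cauchy--Schwarz inequality with the spectral density of $z_k$. It shows that $z_k(t)\mapsto e^{-\mu_kt}$ extends to a linear functional $l_k$ on $\mathcal H_k$ of norm at most $Ce^{-\mu_k\delta}\mu_k^H/\sigma_k$.

By \eqref{eq:xz}, the mean of $x_k$ is given by the functional $x_k(0)l_k$. These functionals have square-summable norms by \eqref{eq:init}. The centered part of $x_k$ is the image of $z_k$ under the operator $B_kY=Y-l_k(Y)z_k(0)$, which is injective by Krein's theorem. The operator $B_k^*B_k-I$ has rank at most two and norm at most $Ce^{-\mu_k\delta}$. The Feldman--H\'ajek theorem therefore applies on $\bigoplus_k\mathcal H_k$. Integrating over $X_0$, we find that the law of $(x_k(t):k\ge1,\,t\ge\delta)$ has a density $\mathcal D$ with respect to the stationary law.

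Almost sure convergence and \eqref{eq:lin} carry over by absolute continuity. It remains to show that $\E[\mathcal D\varphi(\zeta_N)]\to\int\varphi\,d\mathcal N(0,I)$ under the stationary law, for bounded Lipschitz $\varphi$. Approximate $\mathcal D$ in $L_1$ by its conditional expectation $\mathcal D_m$ given the first $m$ coordinates. The first $m$ summands of $\zeta_N$ tend to zero in probability, and the remaining ones are independent of $\mathcal D_m$. So the limit holds with $\mathcal D_m$ in place of $\mathcal D$. Let $m\to\infty$.
\end{proof}

\end{document}
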